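# Optimal Private Minimum Spanning Trees for Uniformly Random Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by the gap between the proven and the observed error of private minimum spanning tree (MST) algorithms, we ask how accurate a private tree can be when the edge weights are independent and uniform on $[0,1]$. The topology, with $n$ vertices and $m$ edges, is public. Neighboring weight vectors differ by at most $\Delta$ in every coordinate, and $\rho$-zCDP with $\rho\le1$ must hold for all inputs. With $\eta=\Delta/\sqrt\rho$, the Fast-PAMST algorithm of Pagh and Retschmeier has error $O(n^{3/2}\log(n)\,\eta)$, which is optimal for worst-case weights.

Our main result determines the optimal expected error on uniform weights for *every* connected graph, up to absolute constants. On the complete graph it is
$$\Theta\big(\min\{\,n^2\eta^2+n^6\eta^4,\ n^{3/2}\eta,\ n\,\}\big).$$
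The lower bound applies to all mechanisms. The matching algorithm spends privacy only on edges whose status is undecided, and runs in expected linear time after $O(m\log m)$ preprocessing of the topology. We also show that, on the complete graph with uniform weights and $\eta\le n^{-2}$, the expected error of Fast-PAMST exceeds the optimum by a factor $\Omega(n)$.

## 1 Introduction

Minimum spanning trees underlie single-linkage clustering and Chow–Liu trees, where the edge weights are often statistics of sensitive data. One person may influence all of these statistics, each by a small amount. This leads to *edge-weight* differential privacy [22] with the $\ell_\infty$ neighboring relation. A connected graph $G=(V,E)$ is public, the weights $w\in\mathbb R^E$ are private, and $w,w'$ are neighbors if $\|w-w'\|_\infty\le\Delta$. A mechanism outputs a spanning tree $T$, and its *error* is $w(T)$ minus the weight of an MST. We use $\rho$-zero-concentrated differential privacy (zCDP) and write
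$$\eta=\Delta/\sqrt\rho .$$

Pagh and Retschmeier [18] obtain the optimal worst-case error in linear time on dense graphs, for fixed $\rho$. They test their algorithm on the complete graph with independent uniform weights and observe errors far below their bound. We ask what the best possible error is on this distribution, and whether their algorithm attains it. Only error and running time are averaged over the weights. Privacy remains a worst-case requirement.

### 1.1 Previous Work

| Weights | Reference | Category | Error |
|---|---|---|---|
| Worst case | Sealfon [22] | Post-processing | $O(n^2\sqrt{\log n}\,\eta)$ |
| Worst case | PAMST [20], Fast-PAMST [18] | In-place | $O(n^{3/2}\log(n)\,\eta)$ |
| Worst case | Wu, as reported in [18] | Lower bound | $\Omega(n^{3/2}\log(n)\,\eta)$ |
| Uniform | **New** (Theorem 1.3) | Lower bound for (Fast-)PAMST | $\Omega(\min\{n^3\eta^2,1\})$ |
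| Uniform | **New** (Corollary 1.2) | Optimum over all mechanisms | $\Theta(\min\{n^2\eta^2+n^6\eta^4,\ n^{3/2}\eta,\ n\})$ |

*Table 1: Error on the complete graph under $\rho$-zCDP, $\rho\le1$, with $\ell_\infty$ neighbors. Earlier bounds are in the form given in [18]. The new bounds are in expectation.*

Earlier algorithms fall into three groups.

- *Post-processing* algorithms [22] publish a noisy copy of every weight and solve the noisy instance.
- *In-place* algorithms run Prim–Jarník [18, 20] or Kruskal [15] with a private selection in each step. The $n-1$ steps share the budget equally.
- The *input perturbation* of Pagh, Retschmeier, Wu and Zhang [19] adds noise once and publishes only the tree. Its output has the same distribution as that of private Kruskal.

For worst-case weights, [19] also proves a nearly matching lower bound under approximate privacy. Hladík and Tětek [11] determine the worst-case error on each topology up to a logarithmic factor under pure privacy. Imola, Pagh and Retschmeier [12] prove lower bounds for $\ell_1$ neighbors. These lower bounds scale the hard weights to the privacy parameters, so they do not determine the error on a fixed distribution.

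Without privacy, Frieze [9] showed that the expected MST weight of the complete graph with uniform weights tends to $\zeta(3)$. Aldous, Bordenave and Lelarge [1] studied near-minimal trees in related random models.

### 1.2 Our Contributions

For $S\subseteq E$, let $r(S)$ be $n$ minus the number of components of $(V,S)$. For $0\le b\le 1/2$, let $S_b$ contain each edge independently with probability $b$, and define
$$\Lambda(b)=\mathbb E\big[r(S_b)+r(E\setminus S_b)-r(E)\big].$$
Informally, $\Lambda(b)$ counts the disjoint swaps of cost at most $b$ that a random MST admits. The *critical scale* $b_*$ is the largest $b\in(0,1/2]$ satisfying
$$b^2\le\eta^2\,(1+\Lambda(b)).\tag{1}$$

**Theorem 1.1.** *Let $G$ be a connected multigraph with $m$ edges, let $\Delta>0$ and $0<\rho\le1$, and let the weights be independent and uniform on $[0,1]$.*

*(a) Every $\rho$-zCDP mechanism that outputs a spanning tree has expected error $\Omega(b_*\Lambda(b_*))$.*

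*(b) There is an algorithm, $\rho$-zCDP on all of $\mathbb R^E$, with expected error $O(b_*\Lambda(b_*))$. It takes expected time $O(m)$ after $O(m\log m)$ preprocessing that does not use the weights.*

All hidden constants in this theorem are absolute. On the complete graph, the formula has four regimes.

**Corollary 1.2.** *On $K_n$, $n\ge3$, with uniform weights and $\rho\le1$, the optimal expected error is of order*
$$
\begin{cases}
n^2\eta^2 & \text{if }\eta\le n^{-2},\\
n^6\eta^4 & \text{if }n^{-2}\le\eta\le n^{-3/2},\\
n^{3/2}\eta & \text{if }n^{-3/2}\le\eta\le n^{-1/2},\\
n & \text{if }\eta\ge n^{-1/2}.
\end{cases}
$$
*In particular, a private tree of expected weight $\zeta(3)+o(1)$ can be released if and only if $\eta=o(n^{-3/2})$.*

The worst-case optimal algorithms do not attain this rate when $\eta=o(n^{-3/2})$.

**Theorem 1.3.** *On $K_n$, $n\ge3$, with uniform weights and $\rho\le1$, PAMST, Fast-PAMST and private Kruskal, run with budget $\rho/(n-1)$ per step, have expected error $\Omega(\min\{n^3\eta^2,1\})$.*

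They therefore lose a factor $\Omega(n)$ in the first regime and $\Omega(n^{-3}\eta^{-2})$ in the second. The same applies to the input perturbation of [19] at the corresponding noise level.

The main subroutine of our algorithm does not need identically distributed weights.

**Theorem 1.4.** *For every connected multigraph with $m$ edges and every public $\phi\ge1$, there is a $\rho$-zCDP algorithm with the following guarantee. If the weights are independent, lie in $[0,1]$ and have densities at most $\phi$, then its expected error is $O(\phi m\eta^2+\phi^3m^3\eta^4)$ and its expected running time is $O(m\log(2\phi))$.*

On simple graphs, one mechanism can attain both the error of Theorem 1.1(b) and expected error $O(n^{3/2}\log(n)\,\eta)$ on every input (Appendix A.3).

**Technical Overview.** Fast-PAMST discretizes the weights to save time. We discretize them to prove a lower bound. If the weights are rounded to a randomly shifted grid of width $h$, an algorithm that sees only the rounded weights has expected error $\Omega(h\Lambda(h))$. To recover half of this loss it needs $\Omega(\Lambda(h))$ nats of information about the rounding residuals. Group privacy allows only $O(1+h^2/\eta^2)$ nats, and balancing the two gives (1). The information step adapts the selection-bias bound of Russo and Zou [21], with group privacy used as in [5]. We apply it to the difference between the output and a resampled MST. This makes the variance term depend on $\Lambda(h)$ rather than on $n$.

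The algorithm keeps an interval for each weight. It repeatedly contracts or deletes the edges whose status the intervals determine, and halves the other intervals using fresh Gaussian measurements. Similar elimination schemes appear in matroid bandits [6], in MSTs under uncertainty [8], and in the adaptive rounding of Beier and Vöcking [2]. Re-measuring shrinking sets of coordinates under a privacy budget appears in [10].

Our intervals are sometimes wrong, and making all of them correct by a union bound would cost logarithmic factors. Instead, we view the algorithm as lazily revealing one perturbed vector with independent coordinates. We count the near ties of that vector by the threshold argument of the isolation lemma [16], also used in [1], and extend the count to higher moments. Finally, we pass to a public minor with $O(\Lambda(b_*)/b_*)$ edges, which makes the bound tight on every graph.

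**Limitations and Broader Impact.** The tight bounds concern independent uniform weights and zCDP. Weights derived from real data, such as mutual informations, are usually dependent. Our constants are large and we report no experiments, so the improvement over Fast-PAMST is asymptotic. Running times assume unit-cost real arithmetic and Gaussian sampling. If the distributional assumption fails, accuracy may suffer but privacy does not.

## 2 Preliminaries

Graphs may have loops and parallel edges. Appendix A.1 lists the facts about privacy and divergences that we use. We order edges by weight and break ties by a fixed order on $E$. Kruskal's algorithm then gives a unique minimum spanning forest $T^*(G,w)$. We drop arguments that are clear from context, and write $\mathrm{mst}(w)=w(T^*)$ and $\mathrm{err}_w(T)=w(T)-\mathrm{mst}(w)$. An edge set *spans* an edge if it connects that edge's endpoints.

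**Thresholds and Gaps.** Let $e$ be neither a loop nor a bridge. Its *partner* is the edge $f$ whose insertion first connects the endpoints of $e$ when Kruskal's algorithm runs on $G-e$. Its *threshold* is $\tau_e=w_f$, and its *gap* is $g_e=|w_e-\tau_e|$. Loops have $\tau_e=-\infty$, bridges have $\tau_e=+\infty$, and both have infinite gap. The following facts are standard.

**Fact 2.1.** *In (i) and (ii), let $e$ have partner $f$.*

*(i) The threshold $\tau_e$ is the minimum, over paths in $G-e$ between the endpoints of $e$, of the largest weight on the path. It does not depend on $w_e$ and is $1$-Lipschitz in $\|\cdot\|_\infty$.*

*(ii) We have $T^*(G-e)=T^*(G/e)+f$, and $T^*(G)$ is $T^*(G/e)$ plus the earlier of $e$ and $f$. For connected $G$, the gap $g_e$ is thus the least error of a spanning tree that disagrees with $T^*$ about $e$.*

*(iii) For every spanning tree $T$, the edges $e\in T^*\setminus T$ can be paired bijectively with the edges $e'\in T\setminus T^*$ so that each $T^*-e+e'$ is a spanning tree [4]. For each pair, $w_e\le w_{e'}$ and both $\tau_e$ and $\tau_{e'}$ lie in $[w_e,w_{e'}]$. The differences $w_{e'}-w_e$ sum to $\mathrm{err}_w(T)$.*

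### 2.1 Spanning Trees under Uniform Weights

Let $w$ be uniform on $[0,1]^E$. Let $\bar\tau_e$ be $\tau_e$ clipped to $[0,1]$, and put $d_e=\min\{\bar\tau_e,1-\bar\tau_e\}$. The set $E_p=\{e:w_e\le p\}$ satisfies $r(E_p)=|T^*\cap E_p|$. Since $w_e$ is independent of $\tau_e$, every graph, connected or not, satisfies
$$\mathbb E\,r(E_p)=\sum_e\Pr[w_e\le p,\ w_e<\tau_e]=\sum_e\mathbb E\min\{p,\bar\tau_e\}.\tag{2}$$

**Lemma 2.2.** *For $0\le b\le1/2$,*
$$\Lambda(b)=\sum_e\mathbb E\min\{b,d_e\}.$$
*Hence $\Lambda$ is continuous and nondecreasing, and $\Lambda(b)/b$ is nonincreasing. Deleting or contracting edges does not increase $\Lambda(b)$.*

*Proof.* Apply (2) with $p=b$, $1-b$ and $1$, and use $\min\{b,t\}+\min\{1-b,t\}-t=\min\{b,t,1-t\}$.

For the last claim, consider $r(S)+r(E\setminus S)-r(E)$ and an edge $e$. By symmetry assume $e\in S$. Deleting $e$ lowers $r(E)$ only if $e$ is a bridge, and then it also lowers $r(S)$. Contracting a non-loop $e$ lowers both $r(S)$ and $r(E)$ by one and does not raise $r(E\setminus S)$. ∎

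In particular, $b_*$ is well defined, $b_*\ge\min\{\eta,1/2\}$, and (1) is an equality at $b_*$ unless $b_*=1/2$. We write $\Lambda_*=\Lambda(b_*)$.

## 3 A Lower Bound for Every Graph

Fix a $\rho$-zCDP mechanism $\mathcal M$, and let $A$ be its expected error on uniform weights. Fix $0<h\le1/3$. By group privacy and $\rho\le1$, any two inputs at $\ell_\infty$ distance at most $h$ satisfy
$$\mathrm{KL}\big(\mathcal M(w)\,\|\,\mathcal M(w')\big)\le\kappa:=\rho\lceil h/\Delta\rceil^2\le 2h^2/\eta^2+2.\tag{3}$$

### 3.1 The Cost of Discretizing

Draw $\theta$ uniformly from $[0,h)$, independently of $w$. The points $\theta+h\mathbb Z$ cut $[0,1]$ into cells of length at most $h$. Let $u_e$ be the midpoint of the cell containing $w_e$, and let $\xi=w-u$. Given $(\theta,u)$, the residuals $\xi_e$ are independent and symmetric, and they lie in $[-h/2,h/2]$. Rounding is monotone, so $T^*(w)$ is also an MST for $u$. Define
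$$\Gamma=\mathbb E[\mathrm{mst}(u)-\mathrm{mst}(w)].$$

**Lemma 3.1.** $\Gamma\ge h\Lambda(h)/64$.

*Proof.* Evaluating both minima at $T^*(w)$ gives
$$\Gamma=\sum_e\mathbb E\big[(u_e-w_e)\,\mathbf 1\{w_e<\tau_e\}\big].$$
Condition on $\theta$ and $\tau_e$, and integrate over $w_e$. A cell entirely below $\tau_e$ contributes zero, so the term vanishes unless $0<\tau_e<1$. In that case let $[\tau_e-a,\tau_e+a']$ be the cell containing $\tau_e$. Its midpoint is $\tau_e+(a'-a)/2$, so the term equals $aa'/2$.

Now $a=\min\{\tau_e,hY\}$ and $a'=\min\{1-\tau_e,h(1-Y)\}$, where $Y$ is uniform on $[0,1]$ given $\tau_e$. With probability $1/2$ we have $Y\in[1/4,3/4]$, and then
$$aa'\ge\tfrac h4\min\{d_e,\tfrac h4\}\ge\tfrac h{16}\min\{d_e,h\}.$$
Sum over $e$ and apply Lemma 2.2. ∎

### 3.2 Few Near Ties

When $\kappa$ is bounded, it suffices to compare two inputs at a time.

**Lemma 3.2.** $A\ge e^{-\kappa}\Gamma/2$.

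*Proof.* Both $w^+=u+\xi$ and $w^-=u-\xi$ are uniform on $[0,1]^E$, and $\|w^+-w^-\|_\infty\le h$. Every spanning tree $T$ satisfies
$$\mathrm{err}_{w^+}(T)+\mathrm{err}_{w^-}(T)\ge D:=2\,\mathrm{mst}(u)-\mathrm{mst}(w^+)-\mathrm{mst}(w^-).$$
We have $D\ge0$ because $\mathrm{mst}$ is concave. Let $P^\pm$ be the laws of $\mathcal M(w^\pm)$. By (3) and the Bretagnolle–Huber inequality, $\sum_T\min\{P^+(T),P^-(T)\}\ge e^{-\kappa}/2$. The expected errors on $w^+$ and $w^-$ therefore sum to at least $De^{-\kappa}/2$. Taking expectations and using $\mathbb ED=2\Gamma$ gives $2A\ge e^{-\kappa}\Gamma$. ∎

### 3.3 Many Near Ties

We first show that an accurate tree shares most of its edges with the MST. Compare [1, Lemmas 5 and 6].

**Lemma 3.3.** *Let $T$ be any random spanning tree, jointly distributed with the uniform weights $w$. Then*
$$\mathbb E|T\setminus T^*(w)|\le2\Lambda(h)+\mathbb E[\mathrm{err}_w(T)]/h .$$

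*Proof.* Take the pairs $(e,e')$ of Fact 2.1(iii). At most $\mathrm{err}_w(T)/h$ of them have $w_{e'}-w_e>h$. Every other pair satisfies one of the following:

1. $\tau_e\le1-h$ and $w_e\in[\tau_e-h,\tau_e]$;
2. $\tau_{e'}\ge h$ and $w_{e'}\in[\tau_{e'},\tau_{e'}+h]$.

Indeed, both interval conditions always hold for such a pair. If $\tau_e>1-h$, then $\tau_{e'}\ge\tau_e-h>1-2h\ge h$.

Given its threshold, a fixed edge $f$ satisfies condition 1 (in the role of $e$) with probability at most $\min\{h,d_f\}$. The same holds for condition 2 (in the role of $e'$). The pairs are disjoint, so by Lemma 2.2 there are at most $2\Lambda(h)$ such pairs in expectation. ∎

**Lemma 3.4.** *If $\kappa\le10^{-5}\Lambda(h)$, then $A\ge\Gamma/2$.*

*Proof.* Suppose $A<\Gamma/2$, and let $T=\mathcal M(w)$. Given $(\theta,u)$, draw a fresh copy $w'$ of $w$, independent of $(w,T)$. Let $T'=T^*(w')$.

The tree $T'$ is an MST for $u$, and $\mathbb E\,\xi(T')=0$. Hence $\mathbb E\,\mathrm{err}_w(T')=\Gamma$. Since $u(T)\ge\mathrm{mst}(u)$, we also have
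$$A\ge\Gamma-\mathbb E[\xi(T')-\xi(T)].\tag{4}$$
Apply Lemma 3.3 to $T$ and to $T'$, and then Lemma 3.1. This gives
$$\mathbb E|T\triangle T'|\le8\Lambda(h)+2(A+\Gamma)/h\le515\,\Gamma/h.\tag{5}$$

Condition on $(\theta,u,w')$. For $s>0$ and a spanning tree $R$, put
$$\Phi(\xi,R)=s\big(\xi(T')-\xi(R)\big)-s^2h^2|R\triangle T'|/8 .$$
Hoeffding's lemma gives $\mathbb E_\xi\,e^{\Phi(\xi,R)}\le1$ for every fixed $R$. For every fixed $\xi$, the Donsker–Varadhan inequality and (3) give
$$\mathbb E_{R\sim\mathcal M(u+\xi)}\Phi(\xi,R)\le\kappa+\ln\mathbb E_{R\sim\mathcal M(u)}e^{\Phi(\xi,R)} .$$
The law of $\mathcal M(u)$ does not depend on $\xi$. By Jensen's inequality, the last term therefore has nonpositive mean over $\xi$. Removing the conditioning yields
$$\mathbb E[\xi(T')-\xi(T)]\le\frac\kappa s+\frac{sh^2}8\,\mathbb E|T\triangle T'| .$$

Choose $s=1/(260h)$. By Lemma 3.1, the first term is at most $260\cdot64\cdot10^{-5}\,\Gamma\le\Gamma/4$. By (5), the second is at most $515\Gamma/2080\le\Gamma/4$. Then (4) gives $A\ge\Gamma/2$, a contradiction. ∎

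### 3.4 The Full Lower Bound

*Proof of Theorem 1.1(a).* Let $\gamma=10^{-5}/4$ and $h=\gamma b_*$. Lemma 2.2 gives $\Lambda(h)\ge\gamma\Lambda_*$. Inequalities (1) and (3) give $\kappa\le2\gamma^2\Lambda_*+3$.

If $2\gamma^2\Lambda_*\le3$, then $\kappa\le6$ and we use Lemma 3.2. Otherwise $\kappa\le4\gamma^2\Lambda_*\le10^{-5}\Lambda(h)$ and we use Lemma 3.4. In both cases $A\ge e^{-6}\Gamma/2$. Finally, $\Gamma\ge\gamma^2b_*\Lambda_*/64$ by Lemma 3.1. ∎

## 4 Efficiently Matching the Lower Bound

### 4.1 Counting Near Ties

**Lemma 4.1.** *Let $x\in\mathbb R^E$ have independent coordinates, each falling in any fixed closed interval of length $t$ with probability at most $a$. Let $N$ be the number of edges with gap at most $t$ under $x$. Then $\mathbb EN\le2ma$, and for $M\ge16$,*
$$\mathbb E\big[N\,\mathbf 1\{N>M\}\big]=O\big((ma)^5/M^4\big).$$

*Proof.* Write $N=N^++N^-$, counting edges inside and outside $T^*(x)$ separately. Fix a set $Q$ of $q$ edges, and let
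$$B_Q=T^*(G-Q)\setminus T^*(G/Q).$$
This set depends only on the coordinates outside $Q$. Kruskal's rule gives $T^*(G/Q)\subseteq T^*(G-Q)$. Hence $|B_Q|=r(E\setminus Q)-r(E)+r(Q)\le q$.

Suppose that $N^+$ counts every edge of $Q$. Let $e\in Q$ have partner $f$. By Fact 2.1(ii), $f\notin T^*$, so $f\notin Q$. Moreover, $f\in T^*(G-e)$ implies $f\in T^*(G-Q)$, and $f\notin T^*(G/e)$ implies $f\notin T^*(G/Q)$. Thus $f\in B_Q$, and $x_e\in[x_f-t,x_f]$.

Given the coordinates outside $Q$, each $x_e$ with $e\in Q$ must therefore fall in one of at most $q$ fixed intervals. This has probability at most $(qa)^q$. The same argument works for $N^-$, with the intervals $[x_f,x_f+t]$. Summing over ordered $q$-tuples of distinct edges gives
$$\mathbb E\big[N^\pm(N^\pm-1)\cdots(N^\pm-q+1)\big]\le(qma)^q .$$

The case $q=1$ is the first claim. If $N>M$, then $Y=\max\{N^+,N^-\}\ge N/2>8$. In that case $Y(Y-1)\cdots(Y-4)\ge(N/2)(M/4)^4$, so the case $q=5$ gives the second claim. ∎

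### 4.2 Measuring Only Undecided Edges

Set
$$b_0=\eta+\phi m\eta^2,\qquad J=\max\{0,\lfloor\log_2(1/b_0)\rfloor\},\qquad b=2^{-J},\qquad\mu=\phi mb .$$
Then $b\le2b_0$. If $J\ge1$, we also have $b\ge b_0\ge\eta$, and so
$$b^2\ge bb_0\ge\eta^2(1+\mu).\tag{6}$$
Level $i$ uses an interval length, a cap on the number of measured edges, and a noise scale:
$$\ell_i=2^ib,\qquad M_i=20\cdot3^i(1+\mu),\qquad\sigma_i=12\,(9/5)^i\,b .$$

> **Algorithm 1: Refine**
>
> Set $H\leftarrow G$, $F\leftarrow\emptyset$, and $c_e\leftarrow1/2$ for all $e$. For $i=J,J-1,\dots,0$:
>
> 1. Compute $T^*(H,c)$ and all gaps in $(H,c)$.
> 2. Among the edges with gap greater than $\ell_i$, contract those in $T^*(H,c)$ and add them to $F$. Delete the others. Let $N_i$ be the number of edges left in $H$.
> 3. If $i=0$, or $N_i=0$, or $N_i>M_i$, return $F\cup T^*(H,c)$.
> 4. For each edge $e$ of $H$, draw an independent standard Gaussian $Z_{e,i}$. Replace $c_e$ by the point of $[c_e-\ell_i/4,\ c_e+\ell_i/4]$ closest to $w_e+\sigma_iZ_{e,i}$.

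We set $N_i=0$ for levels that are not reached.

*Proof of Theorem 1.4.* We treat privacy, utility and running time in turn.

**Privacy.** Only step 4 reads the weights, so we may assume $J\ge1$. At level $i$ it applies the Gaussian mechanism to at most $M_i$ coordinates, chosen from earlier outputs. By adaptive composition and (6), the total cost for any pair of neighboring inputs is at most
$$\sum_{i\ge1}\frac{M_i\Delta^2}{2\sigma_i^2}\le\frac{10\rho}{144}\sum_{i\ge1}\Big(\frac{25}{27}\Big)^i<\rho .$$

**Utility.** For the analysis, continue the update in step 4 for every edge down to level $0$, even after the edge is removed or the algorithm stops. This defines centers $c_{e,i}$ and nested intervals
$$I_{e,i}=[c_{e,i}-\ell_i/2,\ c_{e,i}+\ell_i/2],\qquad I_{e,0}\subseteq\dots\subseteq I_{e,J}=[0,1].$$
They depend only on $w_e$ and the noise drawn for $e$.

*The intervals stay close to the weights.* Put $X_{e,i}=\max\{0,\sigma_i|Z_{e,i}|-\ell_i/4\}$. We claim that
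$$\mathrm{dist}(w_e,I_{e,i-1})\le\mathrm{dist}(w_e,I_{e,i})+X_{e,i}.\tag{7}$$
By symmetry, suppose that $w_e$ lies above $I_{e,i-1}$. If the two intervals have the same upper endpoint, the distance is unchanged. Otherwise $c_{e,i-1}\ge w_e+\sigma_iZ_{e,i}$, and the distance $w_e-c_{e,i-1}-\ell_i/4$ is at most $X_{e,i}$. This proves (7).

The Gaussian tail gives $\mathbb EX_{e,i}\le\sigma_i\exp(-\ell_i^2/(32\sigma_i^2))$. The ratio $\ell_i/\sigma_i=(10/9)^i/12$ grows exponentially, so
$$\sum_{i\ge1}2^i\,\mathbb EX_{e,i}=O(b).\tag{8}$$

Let $x_e$ be the point of $I_{e,0}$ closest to $w_e$. The $x_e$ are independent. By (7), $|x_e-w_e|\le\sum_iX_{e,i}$, and this sum is independent of $w_e$. Hence every fixed interval $L$ of length $t\ge b$ satisfies
$$\Pr[x_e\in L]\le\phi\Big(t+2\sum_i\mathbb EX_{e,i}\Big)=O(\phi t).\tag{9}$$

*Few edges survive.* Call a vector $v$ *consistent* if each $v_e$ lies in the latest interval that the algorithm has actually computed for $e$. The set of consistent vectors only shrinks, and it always contains $x$. We claim that throughout the execution
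$$T^*(G,v)=F\cup T^*(H,v)\quad\text{for every consistent }v.\tag{10}$$
At the start of level $i$, a consistent $v$ is within $\ell_i/2$ of $c$ on the edges of $H$. By Fact 2.1(i), replacing $c$ by $v$ changes each difference between a weight and its threshold by at most $\ell_i$. So an edge removed in step 2 belongs to $T^*(H,v)$ exactly when it belongs to $T^*(H,c)$. This preserves (10).

An edge that survives step 2 has gap at most $2\ell_i$ in $(H,x)$, where $H$ is the graph before that step. By Fact 2.1(ii), some spanning tree of $H$ with $x$-error at most $2\ell_i$ disagrees with $T^*(H,x)$ about this edge. Adding $F$ and using (10) shows that the edge also has gap at most $2\ell_i$ in $(G,x)$. Lemma 4.1 and (9) now give
$$\mathbb EN_i=O(2^i\mu),\qquad\mathbb E\big[N_i\mathbf 1\{N_i>M_i\}\big]=O\big((32/81)^i\mu\big).\tag{11}$$

*The error.* Suppose the algorithm returns $T$ at level $j$. Let $v$ be the consistent vector that is coordinatewise closest to $w$ at that time. By (10) and the optimality of $T^*(H,c)$ for $c$,
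$$\mathrm{err}_v(T)\le\sum_{e\in E(H)}|v_e-c_e|\le N_j\ell_j/2 .$$
Therefore $\mathrm{err}_w(T)\le N_j\ell_j/2+\|w-v\|_1$. The stopping rule and (11) give
$$\mathbb E[N_j\ell_j]\le b\,\mathbb EN_0+\sum_{i\ge1}\ell_i\,\mathbb E\big[N_i\mathbf 1\{N_i>M_i\}\big]=O(\mu b)\sum_{i\ge0}(64/81)^i=O(\mu b).$$

By (7), $\|w-v\|_1$ is at most the sum of $X_{e,i}$ over the measurements actually made. The decision to measure $e$ at level $i$ is independent of $Z_{e,i}$. Thus (8) and (11) give $\mathbb E\|w-v\|_1=O(\mu b)$. The expected error is therefore
$$O(\mu b)=O(\phi mb_0^2)=O(\phi m\eta^2+\phi^3m^3\eta^4).$$

**Running Time.** An MST [14] and the gaps of all edges [7] can be computed in expected linear time. Level $J$ costs $O(m)$, and each later level $i$ costs $O(N_{i+1})$ in expectation. By (11), $\mathbb EN_i=O(m\min\{1,\phi2^{i-J}\})$. These terms sum to $O(m\log(2\phi))$. ∎

### 4.3 The Full Algorithm

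Refine pays for every edge with a small gap. This is wasteful in a dense subgraph, where many edges compete for one place in the tree. It is also wasteful on a long cycle, where many edges compete to be left out. Both kinds of redundancy can be removed without looking at the weights.

**Lemma 4.2.** *Given a connected multigraph $G$ and an integer $k\ge2$, one can find in time $O(m)$ a connected spanning subgraph $G_1$ and a forest $F_0\subseteq E(G_1)$ such that $H=G_1/F_0$ has the following properties.*

*(i) The number $m_k$ of edges of $H$ is at most $24k\Lambda(1/k)$.*

*(ii) For uniform weights, $F_0\cup T^*(H,w)$ has expected error at most $L_k$ in $G$, where $L_k=2m_k/k^2$ for $k<m$ and $L_k=0$ for $k\ge m$.*

*The graph $H$ is the same for all $k\ge m$.*

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 1.1(b).* We may assume $m\ge2$. Compute the minor of Lemma 4.2 for $k=2,4,\dots,2^{\lceil\log_2m\rceil}$, and keep one that minimizes
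$$U_k=L_k+\min\{m_k,\ m_k\eta^2+m_k^3\eta^4\}.$$
Run Refine on this minor with $\phi=1$, and add $F_0$ to its output.

**Privacy.** The minor depends only on public data, so Theorem 1.4 applies.

**Utility.** Every spanning tree of $H$ has error at most $m_k$ in $H$. Together with Theorem 1.4 and Lemma 4.2, this bounds the expected error by $O(U_k)$. Since $U_k$ is constant for $k\ge m$, it suffices to bound $U_k$ for any one power of two $k\ge2$.

Take $k\in[1/b_*,2/b_*)$. Then $m_k\le48\Lambda_*/b_*$ and $L_k=O(b_*\Lambda_*)$. If $b_*=1/2$, then $m_k=O(b_*\Lambda_*)$ and we are done. Otherwise $b_*^2=\eta^2(1+\Lambda_*)$. Then $\eta^2\le b_*^2$ and $\eta^2\Lambda_*\le b_*^2$, so both $m_k\eta^2$ and $m_k^3\eta^4$ are $O(b_*\Lambda_*)$.

**Running Time.** Computing the minors takes time $O(m\log m)$, and Refine takes expected time $O(m)$. ∎

## 5 Evaluation on the Complete Graph

We now return to the input distribution used in the experiments of [18]. Fix an edge $e$ of $K_n$ and let $p=1/(4n)$. If $\tau_e\le p$, then a fixed endpoint of $e$ has another edge of weight at most $p$. If $\tau_e>1-p$, then a fixed triangle through $e$ has another edge of weight above $1-p$. These events have total probability at most $np+2p\le1/2$, so
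$$\Pr[d_e\ge1/(4n)]\ge1/2.\tag{12}$$

*Proof of Corollary 1.2.* We always have $\Lambda(b)\le\mathbb E\,r(S_b)\le\min\{mb,n\}$. With (12) and Lemma 2.2, this gives $\Lambda(b)=\Theta(\min\{n^2b,n\})$.

The function $b/(1+\Lambda(b))$ is nondecreasing, so constant factors in $\Lambda$ change $b_*$ only by constant factors. In the four regimes, solving (1) gives $b_*$ of order $\eta$, $n^2\eta^2$, $\sqrt n\,\eta$ and $1$, respectively. Theorem 1.1 gives the stated errors. They tend to zero exactly when $\eta=o(n^{-3/2})$, and $\mathbb E\,\mathrm{mst}(w)\to\zeta(3)$ by [9]. ∎

*Proof of Theorem 1.3.* Each of these algorithms makes $n-1$ selections, from candidate sets determined by its earlier selections. In distribution, it selects the candidate with the largest noisy score. The score is the negated weight, rounded to a multiple of $\Delta$ in Fast-PAMST. The noise is fresh in each step and is exponential or Gumbel with rate $\lambda=\Theta(1/(\eta\sqrt n))$. Both distributions satisfy
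$$\Pr[Z>z+y]\ge e^{-\lambda y}\Pr[Z>z]\qquad(y\ge0).$$

Fix all weights except $w_e$, and let $P(x)=\Pr[e\in T\mid w_e=x]$. Raising $w_e$ by $y\ge0$ lowers its score by between $0$ and $y+\Delta$. In a given step, no other candidate becomes less likely to win. The probability that $e$ wins is multiplied by at least $e^{-\lambda(y+\Delta)}$. A sequence of selections contains $e$ at most once, so summing over the sequences that contain it gives
$$P(x+y)\ge e^{-\lambda(y+\Delta)}P(x).\tag{13}$$

By Fact 2.1(iii), $\mathrm{err}_w(T)\ge\frac12\sum_eg_e\mathbf 1\{e\in T\triangle T^*\}$. Let $s=\min\{1/\lambda,d_e\}$. Given the other weights, the summand for $e$ has expectation at least
$$\int_0^sy\,\big(1-P(\tau_e-y)+P(\tau_e+y)\big)\,dy\ \ge\ e^{-2-\lambda\Delta}\,\frac{s^2}2 ,$$
where we used (13). Since $\lambda\Delta=O(1)$, summing over $e$ and using (12) gives expected error
$$\Omega\big(n^2\min\{1/\lambda,1/n\}^2\big)=\Omega(\min\{n^3\eta^2,1\}).\qquad∎$$

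## 6 Conclusion and Open Problems

For uniform weights, $\ell_\infty$ neighbors and $\rho\le1$, the function $\Lambda$ determines the optimal zCDP error on every connected graph. On the complete graph, dividing the budget equally among the steps of a greedy algorithm is optimal in the worst case but can lose a factor $\Omega(n)$ on average.

Our lower bound uses the group privacy of zCDP, and we do not know the tight dependence on $\delta$ under $(\varepsilon,\delta)$-privacy. It would also be useful to find a version of Refine with small constants, and to analyze it on dependent weights such as those of Chow–Liu trees.

## A Appendix

### A.1 Preliminaries

**Differential Privacy.** A mechanism is $\rho$-zCDP if the Rényi divergences of its outputs satisfy $D_\alpha(\mathcal M(w)\|\mathcal M(w'))\le\rho\alpha$ for all neighbors $w,w'$ and all $\alpha>1$. We use three facts from [5].

- Adding $N(0,\sigma^2)$ noise to each coordinate of a function with $\ell_2$ sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP.
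- Privacy parameters add under adaptive composition and are preserved by post-processing.
- Inputs joined by a chain of $j$ neighboring steps satisfy $D_\alpha\le\rho j^2\alpha$, and hence $\mathrm{KL}\le\rho j^2$.

**Divergences.** Let $P,Q$ be distributions on a finite set. The Bretagnolle–Huber inequality [3] gives $\sum_x\min\{P(x),Q(x)\}\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. The Donsker–Varadhan inequality gives $\mathbb E_P\Phi\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^\Phi$ for every function $\Phi$.

**Graph Theory.** Two non-bridge edges are *in series* if they lie on the same cycles. For distinct edges of a connected graph, this holds exactly when they form a cut. The *series classes* can be computed in linear time [13].

The cuts of $G/F$ are the cuts of $G$ that avoid $F$. Every cycle of $G/F$ has the form $C\setminus F$ for a cycle $C$ of $G$. The *cycle rank* $|E|-r(E)$ does not change when a forest is contracted.

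### A.2 A Small Public Minor

*Proof of Lemma 4.2.* For $i=1,\dots,2k$, let $F_i$ be a maximal forest in $E\setminus(F_1\cup\dots\cup F_{i-1})$. Such forests can be found in total time $O(m)$ [17]. Let $G_1$ be their union. Each $F_i$ spans all later forests and all edges outside $G_1$.

Call a series class of $G_1$ *long* if it has more than $k$ edges. Let $F_0$ consist of the bridges of $G_1$ and all but $k$ edges of each long class. Every cycle is a union of classes, so $F_0$ is a forest. The graph $H=G_1/F_0$ has no bridges, and its series classes have at most $k$ edges. If $k\ge m$, we have only deleted the loops and contracted the bridges of $G$, which causes no error.

**Error from Deletion.** Let $G'=F_{k+1}\cup\dots\cup F_{2k}$, and put
$$S'_p=E_p\cap G',\qquad\delta(p)=r(S'_p\cup F_{2k})-r(S'_p).$$
The forest $F_{2k}$ spans all deleted edges. By submodularity of $r$, it follows that $r(E_p)-r(E_p\cap G_1)\le\delta(p)$. Since $\mathrm{mst}(w)=\int_0^1(n-1-r(E_p))\,dp$, deletion raises the MST weight by at most $\int_0^1\delta(p)\,dp$.

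Each of the $k$ forests in $G'$ spans $F_{2k}$, so each has at least $\delta(p)$ edges not spanned by $S'_p$. These edges have threshold above $p$ in $G'$. Integrating over $p$ and applying (2) to $G'$ with $p=1$ gives
$$k\,\mathbb E\int_0^1\delta(p)\,dp\le\sum_{e\in G'}\mathbb E\,\bar\tau_e(G')=r(G')=|F_{k+1}| .$$
The cycle rank of $H$ equals that of $G_1$, which is $\sum_{i=2}^{2k}|F_i|\ge k|F_{k+1}|$. Hence $m_k\ge k|F_{k+1}|$, and the expected error from deletion is at most $m_k/k^2$.

**Error from Contraction.** The MST of $G_1$ contains all bridges and omits at most one edge of each class. If it omits an edge of $F_0$, adding that edge closes a cycle through the whole class. We can then remove the heaviest of the $k$ retained edges of the class.

This swap costs at most one minus the maximum of $k$ independent uniform weights, which has mean $1/(k+1)$. There are at most $m_k/k$ long classes. So we reach a tree containing $F_0$ at expected extra cost at most $m_k/k^2$. This proves (ii).

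**Size.** From now on, thresholds and ranks refer to $H$. Let $p=1/(12k)$. We show that few thresholds lie outside $(p,1-p]$.

First, $H$ is a union of $2k+2\le3k$ forests. To see this, let $R$ be the set of retained edges of long classes. A cycle of $H$ that avoids $R$ is a cycle of $G_1$, so the sets $F_i\setminus(F_0\cup R)$ for $1\le i\le2k$ are forests in $H$. A cycle that meets $R$ contains all $k\ge2$ retained edges of some class. Splitting each such group into two nonempty parts therefore splits $R$ into two forests.

The edges with $\tau_e\le p$ are spanned by $S=\{f\in E(H):w_f\le p\}$. Each of the forests contains at most $r(S)\le|S|$ of them, so there are at most $3k|S|$ in total.

Next let $S'=\{f\in E(H):w_f>1-p\}$, and let $B$ be the set of bridges of $H-S'$. Every edge with $\tau_e>1-p$ lies in $S'\cup B$. Contract all edges outside $S'\cup B$ to obtain $H'$. This graph has no bridges, and its series classes have at most $k$ edges. The set $B$ is a forest in $H'$, so the cycle rank of $H'$ is at most $|S'|$.

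Suppose $H'$ has $s$ series classes, and contract all but one edge of each. The result has $s$ edges, the same cycle rank, and no cut of size one or two. It has either a single vertex or minimum degree at least three, so its cycle rank is at least $s/3$. Hence $|S'\cup B|\le ks\le3k|S'|$.

Since $\mathbb E|S|=\mathbb E|S'|=pm_k$, the expected number of thresholds outside $(p,1-p]$ is at most $6kpm_k=m_k/2$. By Lemma 2.2,
$$\Lambda_G(1/k)\ge\Lambda_H(p)\ge pm_k/2=m_k/(24k).$$
This proves (i). ∎

### A.3 Keeping the Worst-Case Guarantee

**Proposition A.1.** *For every connected simple graph and $0<\rho\le1$, there is a $\rho$-zCDP mechanism with expected error $O(b_*\Lambda_*)$ on uniform weights and expected error $O(n^{3/2}\log(n)\,\eta)$ on every $w\in\mathbb R^E$.*

*Proof.* We may assume that $G$ is not a tree. With budget $\rho/3$ each, compute $T_1$ by Theorem 1.1(b) and $T_2$ by PAMST. The smaller budget changes each $U_k$ by a factor of at most $9$. PAMST has expected error $O(n^{3/2}\log(n)\,\eta)$ on every input [18, 20].

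Let $D=w(T_1)-w(T_2)$, $\sigma=\sqrt6\,n\eta$ and $W=\sigma\sqrt{8\ln n}$. Draw a standard Gaussian $Z$. Output $T_2$ if $D+\sigma Z>W$, and $T_1$ otherwise. Given the two trees, $D$ has sensitivity at most $2n\Delta$, so this test costs $\rho/3$.

For every input, the expected loss relative to $T_2$ is at most
$$\sup_{D\ge0}D\Pr[\sigma Z\le W-D]\le W+\sigma .$$
This proves the worst-case bound.

For uniform weights, we lose relative to $T_1$ only if $z=-D$ is positive. Let $g=\min_eg_e$, so that every tree other than $T^*$ has error at least $g$. If $0<z<g$, then $T_1\ne T^*$, and the loss is at most $\mathrm{err}_w(T_1)$. If $z\ge g$, the expected loss is
$$z\Pr[\sigma Z>W+z]\le n^{-4}ze^{-z^2/(2\sigma^2)}=O\big(n^{-4}\sigma e^{-g/\sigma}\big).$$
This loss is also at most $1$, because $z\le n$. Since $w_e$ is independent of $\tau_e$, we have $\mathbb Ee^{-g/\sigma}\le\sum_e\mathbb Ee^{-g_e/\sigma}\le2m\sigma$. As $m\le n^2$, the case $z\ge g$ contributes $O(\min\{\eta^2,1\})$.

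Finally, $G$ has a pair of parallel edges as a minor. Lemma 2.2 gives $\Lambda(b)\ge2b(1-b)\ge b$, so $b_*\Lambda_*\ge\min\{\eta,1/2\}^2$. The total expected error is therefore $O(b_*\Lambda_*)$. ∎
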